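# A Short Derivation of the Eigenvalue Distribution of Multiantenna Gaussian Channels with Cochannel Interference and Balanced Variance Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of a large multiantenna channel with cochannel interference is governed by the eigenvalues of its signal-to-interference-plus-noise matrix. Chatzinotas and Ottersten gave a closed form for the inverse $\eta$-transform of this matrix under Gaussian fading with bounded row-regular variance profiles. Their derivation assumes asymptotic freeness. This paper gives a short proof without that assumption, based on Gaussian integration by parts, the Poincaré inequality and an elementary $\ell^1$ inequality. The statement needs one correction, since row-regularity alone does not imply it: the column sums of the variances must also be asymptotically equal, in an averaged sense. For bounded row-regular profiles, this condition is shown to be necessary and sufficient. The proof therefore covers every such channel for which the formula is true.

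**Index Terms.** MIMO systems, cochannel interference, variance profile, random matrices, $\eta$-transform, ergodic capacity.

## I. Introduction

When frequencies are reused across a wireless network, every receiver observes unwanted transmitters together with the wanted ones. Path loss gives each of these links its own variance. Chatzinotas and Ottersten [1] proposed a model containing both effects, and their main result [1, Theorem III.3] describes its limiting eigenvalue distribution through four scalar parameters.

The unequal variances are the source of the difficulty. They destroy the unitary invariance which would justify the freeness assumed in [1]. They also turn the single equation of the classical resolvent method into a large nonlinear system, whose stability must be proved. This paper observes that, at real arguments, the system is stable in the $\ell^1$ norm with constant one, for every profile and every power level. The contributions are:

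1. A short, self-contained proof of the formula of [1] for bounded profiles whose variances have asymptotically equal row sums and asymptotically equal column sums (Theorem III.2). It uses no freeness, Marčenko–Pastur theorem, moment enumeration, contour integration or analytic continuation.
2. A counterexample to the formula under the hypotheses printed in [1], which concern only the rows (Section IV).
3. A proof that, under those hypotheses, the formula implies the column condition (Theorem III.3). Adding the condition thus excludes only cases in which the formula is false.

Section II states the model and reviews earlier methods. Section III contains the proof and the resulting capacity. Section IV evaluates two examples and Section V concludes. The Appendix proves the converse, on which the main proof does not depend.

### A. Notation

Expectation, conjugate transpose and entrywise product are written $\mathbb E$, $(\cdot)^H$ and $\odot$. The Frobenius norm is $\|\cdot\|$, the $\ell^1$ norm of a vector is $\|\cdot\|_1$, and $\mathbf 1$ is the vector of ones. Finally, $y^+=\max(y,0)$ and
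$$\phi(y)=\frac{y}{1+y}.$$

## II. Generic Channel Model & Related Work

### A. Generic Channel Model

The received vector in [1] is
$$\mathbf y=\mathbf H\mathbf x+\mathbf H_{\rm I}\mathbf x_{\rm I}+\mathbf z,\qquad \mathbf H=\boldsymbol\Sigma\odot\mathbf G,\qquad \mathbf H_{\rm I}=\boldsymbol\Sigma_{\rm I}\odot\mathbf G_{\rm I}.$$
The matrices $\mathbf G$ and $\mathbf G_{\rm I}$ have sizes $K\times M$ and $K\times N$, and all their entries are independent $\mathcal{CN}(0,1)$ variables. The profiles $\boldsymbol\Sigma=(\sigma_{ij})$ and $\boldsymbol\Sigma_{\rm I}=(\sigma_{{\rm I},ij})$ are deterministic and nonnegative. The desired symbols, the interfering symbols and the noise have powers $\mu$, $\nu$ and $1$. Put
$$\mathbf N=\mu\mathbf H\mathbf H^H,\qquad \tilde{\mathbf N}=\nu\mathbf H_{\rm I}\mathbf H_{\rm I}^H,\qquad \mathbf M=(\mathbf I+\tilde{\mathbf N})^{-1},\qquad \mathbf K=\mathbf N\mathbf M.$$
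The eigenvalues of $\mathbf K$ are those of $\mathbf N^{1/2}\mathbf M\mathbf N^{1/2}$, which lies between $\mathbf 0$ and $\mathbf N$ in the semidefinite order. With Gaussian inputs and interference treated as noise, the capacity per receive dimension is $\frac1K\mathbb E\log\det(\mathbf I+\mathbf K)$.

The asymptotic regime of [1] is assumed throughout:

- $K\to\infty$, with $M/K\to\beta$ and $N/K\to\gamma$, where $0<\beta,\gamma<\infty$.
- The profile entries are uniformly bounded, and $\mu,\nu=O(1/K)$.
- $\mu\|\boldsymbol\Sigma\|^2/M\to\tilde q>0$ and $\nu\|\boldsymbol\Sigma_{\rm I}\|^2/N\to\tilde p\ge0$.

The row and column sums of the variances are denoted by
$$r_i=\mu\sum_j\sigma_{ij}^2,\qquad r_i'=\nu\sum_j\sigma_{{\rm I},ij}^2,\qquad c_j=\mu\sum_i\sigma_{ij}^2,\qquad c_j'=\nu\sum_i\sigma_{{\rm I},ij}^2.$$

**Definition II.1.** The profiles are *balanced* if they satisfy both
$$\sum_i|r_i-\beta\tilde q|+\sum_i|r_i'-\gamma\tilde p|=o(K),\tag{R}$$
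$$\sum_j|c_j-\tilde q|+\sum_j|c_j'-\tilde p|=o(K).\tag{C}$$

**Remark II.1.** Row-regularity in [1] means that all rows of a profile have the same limiting empirical distribution. The limit is understood uniformly over the rows, in accordance with [1, Remark II.2], where the condition is explained as equal total power at all receive elements. Since the entries are bounded, the row sums then differ from their average by $o(1)$, and (R) follows. Condition (C) does not appear in [1].

### B. Related Work

*1) Free probability:* The derivation in [1] has three stages. It imports Marčenko–Pastur laws for $\mathbf N$ and $\tilde{\mathbf N}$, computes the $\eta$-transform of $\mathbf M$ by residues, and multiplies $S$-transforms. The first and third stages assume freeness.

*2) Constant profiles:* Lozano and Tulino [2] obtained the asymptotic capacity with interference for identically distributed fading. For constant profiles, the formula of [1] also follows from Silverstein's theorem [3], with $\mathbf M$ as the population matrix. Yaskov [4] gave a short proof of the Marčenko–Pastur law itself. These arguments close on a scalar equation and do not treat general profiles.

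*3) General profiles:* Limit laws go back to Girko [5] and Shlyakhtenko [6], and doubly regular profiles are known to give the Marčenko–Pastur law [7]. Zhu [8] treats profiles through moments and graphons. Hachem, Loubaton and Najim [9] prove deterministic equivalents in a more general, non-Gaussian and noncentered setting. They construct the solution of the nonlinear system in a class of Stieltjes transforms and compare it with the resolvent in two stages. The stability theory near the spectrum is developed in [10]. Theorem III.2 could be derived from this body of work, so the novelty claimed for it lies in the proof.

*4) Gaussian methods:* The closest work in method is that of Hachem, Khorunzhiy, Loubaton, Najim and Pastur [11]. They apply integration by parts and the Poincaré inequality, at real arguments, to separable profiles. Lemma III.2 below is their method applied to the standard block linearization, which is used with variance profiles in [12], for example.

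**Remark II.2.** The simplification concerns the step from approximate equations to their solution. The usual argument constructs an analytic solution, proves a contraction estimate far from the spectrum, and extends the conclusion by analyticity. Lemma III.1 replaces all three steps and does not require an exact solution to be constructed. Its device, multiplying a difference of equations by the sign of the difference of the unknowns, is borrowed from $L^1$-contraction arguments for partial differential equations [13], [14].

## III. Eigenvalue Distribution Analysis

For a $K\times K$ matrix $\mathbf A$ with nonnegative eigenvalues, the $\eta$-transform is
$$\eta_{\mathbf A}(s)=\frac1K\operatorname{tr}(\mathbf I+s\mathbf A)^{-1},\qquad s\ge0.$$
The aim is to find the limit of $\eta_{\mathbf K}$ and to invert it.

### A. Random Matrix Theory Preliminaries

Two standard Gaussian facts are used; see [11, Section III-B]. Let $\xi_k\sim\mathcal{CN}(0,v_k)$ be finitely many independent variables. Let $f$ be a smooth complex function of them which is bounded together with its first derivatives.

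**Property III.1 (Integration by parts).** $\mathbb E[\xi_kf]=v_k\,\mathbb E[\partial f/\partial\bar\xi_k]$ and $\mathbb E[\bar\xi_kf]=v_k\,\mathbb E[\partial f/\partial\xi_k]$.

**Property III.2 (Poincaré inequality).** $\operatorname{Var}f\le\sum_kv_k\,\mathbb E\big[|\partial f/\partial\xi_k|^2+|\partial f/\partial\bar\xi_k|^2\big]$.

**Definition III.1.** Given a symmetric $n\times n$ array $v_{ij}\ge0$, define $F:[0,\infty)^n\to[0,\infty)^n$ by
$$F_i(\mathbf u)=u_i+\sum_jv_{ij}u_iu_j.$$

### B. Main Results

The proof has four steps:

1. The map $F$ never decreases $\ell^1$ distances (Lemma III.1).
2. The mean diagonal of a Gaussian resolvent nearly solves $F=\mathbf 1$ (Lemma III.2).
3. An explicit vector with three values also nearly solves $F=\mathbf 1$, so the two are close (Theorem III.1).
4. A quadratic equation gives the inverse $\eta$-transforms (Theorem III.2).

**Lemma III.1.** For all $\mathbf u,\mathbf w\in[0,\infty)^n$,
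$$\|\mathbf u-\mathbf w\|_1\le\|F(\mathbf u)-F(\mathbf w)\|_1.$$

*Proof.* Let $\epsilon_i=1$ if $u_i\ge w_i$, and $\epsilon_i=-1$ otherwise. Since $v_{ij}=v_{ji}$,
$$\sum_i\epsilon_i\big(F_i(\mathbf u)-F_i(\mathbf w)\big)=\|\mathbf u-\mathbf w\|_1+\frac12\sum_{i,j}v_{ij}(\epsilon_i+\epsilon_j)(u_iu_j-w_iw_j).$$
A term of the last sum is zero if $\epsilon_i\ne\epsilon_j$ and nonnegative if $\epsilon_i=\epsilon_j$. The left side is at most $\|F(\mathbf u)-F(\mathbf w)\|_1$. ∎

**Lemma III.2.** Let $\mathbf X=-\mathbf X^H$ have zero diagonal and independent entries $X_{ij}\sim\mathcal{CN}(0,v_{ij})$ for $i<j$. Set $v_{ji}=v_{ij}$, $v_{ii}=0$ and $\delta=\max v_{ij}$. Let $\mathbf R=(\mathbf I+\mathbf X)^{-1}$ and $u_i=\mathbb E R_{ii}$. Then, for every index set $S$ and every $i$,
$$\operatorname{Var}\sum_{j\in S}R_{jj}\le\delta|S|,\qquad \Big|u_i+\sum_jv_{ij}u_iu_j-1\Big|\le\delta\sum_jv_{ij}.\tag{1}$$

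*Proof.* As $\mathbf X$ is skew-Hermitian, $\mathbf R$ exists and has operator norm at most one. Let $\partial_{ij}$ denote differentiation in the $(i,j)$ entry of $\mathbf X$, so that $\partial_{ij}R_{kl}=-R_{ki}R_{jl}$. If $X_{ij}=\xi$, then $X_{ji}=-\bar\xi$. Hence $\partial/\partial\xi=\partial_{ij}$ and $\partial/\partial\bar\xi=-\partial_{ji}$.

Let $\mathbf P$ be the coordinate projection onto $S$. Then $\partial_{ij}\operatorname{tr}(\mathbf P\mathbf R)=-(\mathbf R\mathbf P\mathbf R)_{ji}$, and Property III.2 gives
$$\operatorname{Var}\operatorname{tr}(\mathbf P\mathbf R)\le\delta\,\mathbb E\|\mathbf R\mathbf P\mathbf R\|^2\le\delta\|\mathbf P\|^2=\delta|S|.$$

Property III.1 gives $\mathbb E[X_{ij}R_{ji}]=-v_{ij}\mathbb E[\partial_{ji}R_{ji}]=v_{ij}\mathbb E[R_{ii}R_{jj}]$. The expected $(i,i)$ entry of $(\mathbf I+\mathbf X)\mathbf R=\mathbf I$ is therefore
$$u_i+\sum_jv_{ij}\mathbb E[R_{ii}R_{jj}]=1.$$
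Finally, $|\mathbb E[R_{ii}R_{jj}]-u_iu_j|\le\delta$, by Cauchy–Schwarz and the variance bound with $|S|=1$. ∎

For $s\ge0$, let $t=t(s)$ be the positive root of
$$t+\beta\phi(s\tilde qt)+\gamma\phi(\tilde pt)=1.\tag{2}$$
The left side increases strictly from zero and is at least $t$, so the root is unique and lies in $(0,1]$.

**Theorem III.1.** If the profiles are balanced, then for each $s\ge0$, almost surely and in mean,
$$\frac1K\operatorname{tr}(\mathbf I+s\mathbf N+\tilde{\mathbf N})^{-1}\to t,\qquad \eta_{\mathbf K}(s)\to\eta(s):=1-\beta\phi(s\tilde qt).$$

*Proof.* Let $\mathbf W=[\sqrt{s\mu}\,\mathbf H,\ \sqrt\nu\,\mathbf H_{\rm I}]$ and $\mathbf Q=(\mathbf I+\mathbf W\mathbf W^H)^{-1}=(\mathbf I+s\mathbf N+\tilde{\mathbf N})^{-1}$. Apply Lemma III.2 to
$$\mathbf X=\begin{pmatrix}\mathbf 0&\mathbf W\\-\mathbf W^H&\mathbf 0\end{pmatrix},\qquad \mathbf R=\begin{pmatrix}\mathbf Q&-\mathbf Q\mathbf W\\ \mathbf W^H\mathbf Q&\mathbf I-\mathbf W^H\mathbf Q\mathbf W\end{pmatrix}.\tag{3}$$
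The lower right block of $\mathbf R$ equals $(\mathbf I+\mathbf W^H\mathbf W)^{-1}$. Both diagonal blocks are thus positive definite, and all $u_i$ are positive. Since $\delta=O(1/K)$, eq. (1) gives $\|F(\mathbf u)-\mathbf 1\|_1=O(1)$.

Split the indices into the $K$ receive indices $\mathcal R$, the $M$ desired indices $\mathcal D$ and the $N$ interfering indices $\mathcal I$. Because $(\mathbf I+s\mathbf K)^{-1}=\mathbf M^{-1}\mathbf Q=\mathbf I-s\mathbf N\mathbf Q$, eq. (3) shows that
$$\frac1K\operatorname{tr}\mathbf Q=\frac1K\sum_{i\in\mathcal R}R_{ii},\qquad \eta_{\mathbf K}(s)=1-\frac1K\sum_{j\in\mathcal D}(1-R_{jj}).\tag{4}$$

Let $\mathbf w$ equal $t$ on $\mathcal R$, $a=1/(1+s\tilde qt)$ on $\mathcal D$, and $b=1/(1+\tilde pt)$ on $\mathcal I$. By (2) and the definitions of $a$ and $b$,
$$F_k(\mathbf w)-1=\begin{cases}sta\,(r_k-\beta\tilde q)+tb\,(r_k'-\gamma\tilde p),&k\in\mathcal R,\\ sta\,(c_k-\tilde q),&k\in\mathcal D,\\ tb\,(c_k'-\tilde p),&k\in\mathcal I.\end{cases}$$
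Conditions (R) and (C) give $\|F(\mathbf w)-\mathbf 1\|_1=o(K)$. Lemma III.1 now yields $\|\mathbf u-\mathbf w\|_1=o(K)$. As $1-a=\phi(s\tilde qt)$, the expectations of the two quantities in (4) have the stated limits.

By (1), their variances are $O(K^{-2})$. This gives convergence in mean and, by Chebyshev's inequality and the Borel–Cantelli lemma, almost sure convergence. ∎

The next theorem contains the formulas of [1, Theorems III.2 and III.3].

**Theorem III.2.** If the profiles are balanced, then $\eta_{\mathbf M}$ and $\eta_{\mathbf K}$ converge at each positive argument, almost surely and in mean. The limits map $(0,\infty)$ bijectively onto $(0,1)$ and $((1-\beta)^+,1)$ respectively. The inverse of the limit of $\eta_{\mathbf M}$ is
$$g(x)=\frac{1-x}{2x}\left(\sqrt{1+(x-\gamma)^2\tilde p^2+2(\gamma+x)\tilde p}+1+(\gamma-x)\tilde p\right),\tag{5}$$
and the inverse of the limit of $\eta_{\mathbf K}$ is
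$$\eta^{-1}(x)=\frac1{\tilde q}\,\frac{1}{\beta+x-1}\,g(x).\tag{6}$$

*Proof.* For $0<x<1$ and $t>0$, the relation
$$x=t+\gamma\phi(\tilde pt)\tag{7}$$
can be rewritten as $xt^{-2}-(1+(\gamma-x)\tilde p)t^{-1}-\tilde p=0$. This quadratic in $t^{-1}$ has exactly one positive root. Solving it shows that (7) is equivalent to $(1-x)/t=g(x)$.

By (2), $x=\eta(s)$ holds exactly when some $t>0$ satisfies (7) and $1-x=\beta\phi(s\tilde qt)$. For $s>0$ these relations force $(1-\beta)^+<x<1$. For each such $x$ they have a unique solution $(t,s)$, given by $t=(1-x)/g(x)$ and $s\tilde qt=(1-x)/(\beta+x-1)$. This proves (6).

For $\psi>0$,
$$\eta_{\mathbf M}(\psi)=1-\psi\cdot\frac1K\operatorname{tr}\big((1+\psi)\mathbf I+\tilde{\mathbf N}\big)^{-1}.$$
Apply Theorem III.1 with $s=0$ and with $\nu/(1+\psi)$ in place of $\nu$. The normalized trace above tends to the positive root of $(1+\psi)t+\gamma\phi(\tilde pt)=1$. The limit $x$ of $\eta_{\mathbf M}(\psi)$ is thus characterized by (7) and $1-x=\psi t$. Equivalently, $0<x<1$ and $\psi=g(x)$. ∎

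This completes the proof of the main result. The eigenvalue distribution and the capacity follow by routine steps.

**Corollary III.1.** If the profiles are balanced, the empirical eigenvalue distribution of $\mathbf K$ almost surely converges weakly to the probability measure $\rho$ with $\eta$-transform $\eta$. Moreover,
$$\frac1K\mathbb E\log\det(\mathbf I+\mathbf K)\to\int\log(1+\lambda)\,d\rho(\lambda)=\Phi(1,t(1))-\Phi(0,t(0)),\tag{8}$$
where $\Phi(s,t)=\beta\log(1+s\tilde qt)+\gamma\log(1+\tilde pt)+t-\log t$.

*Proof.* Almost surely, $\eta_{\mathbf K}(s)\to\eta(s)$ for all rational $s>0$. Every subsequential limit of the eigenvalue distributions on $[0,\infty]$ then has transform $\eta$. It has no mass at infinity, because $\eta(s)\ge1-\beta\tilde qs$. Its Stieltjes transform is $-\eta(-1/z)/z$ for $z<0$, which determines it uniquely.

Next,
$$\frac1K\mathbb E\log\det(\mathbf I+\mathbf K)=\int_0^1\frac{1-\mathbb E\eta_{\mathbf K}(s)}s\,ds.$$
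The integrand lies between $0$ and $\frac1K\mathbb E\operatorname{tr}\mathbf N=O(1)$. The limit is therefore $\int_0^1(1-\eta(s))s^{-1}ds=\int\log(1+\lambda)\,d\rho$. The root $t(s)$ is smooth by the implicit function theorem. At $t=t(s)$, eq. (2) gives $\partial_t\Phi=0$, while $\partial_s\Phi=(1-\eta(s))/s$. Integration in $s$ gives (8). ∎

**Theorem III.3.** Suppose that (R) holds, as it does for row-regular profiles. If $\mathbb E\eta_{\mathbf K}(s)\to\eta(s)$ for all $s>0$, where $\eta$ is the function with inverse (6), then (C) holds.

*Proof.* The proof is given in the Appendix. ∎

**Remark III.1.** The two lemmas also give the correct answer for bounded profiles that are not balanced. The map $w_i\mapsto1/(1+\sum_jv_{ij}w_j)$ has a fixed point in $[0,1]^n$ by Brouwer's theorem. This point solves $F(\mathbf w)=\mathbf 1$ and is unique by Lemma III.1. The same lemma, with (1) and (4), gives
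$$\Big|\mathbb E\eta_{\mathbf K}(s)-1+\frac1K\sum_{j\in\mathcal D}(1-w_j)\Big|\le\frac\delta K\sum_{i,j}v_{ij}=O(1/K).$$
This is the deterministic equivalent of [5], [9], for centered Gaussian entries and real arguments.

## IV. Numerical Results

Two examples show the role of (C). Let $M=N=K$ be even, let $\mu=\nu=1/K$, and let all entries of $\boldsymbol\Sigma_{\rm I}$ be one. In case A, all entries of $\boldsymbol\Sigma$ are one. In case B, the entries of $\boldsymbol\Sigma$ are $\sqrt2$ in the first $K/2$ columns and zero elsewhere. In each case the rows are identical and $\beta=\gamma=\tilde q=\tilde p=1$. Both cases satisfy the hypotheses of [1], which predicts the same limit for them.

### A. Eigenvalue Results

Case A is balanced, and Theorem III.2 applies. In case B, $\mathbf K$ has rank at most $K/2$, so $\eta_{\mathbf K}(s)\ge1/2$ for every $s$. For $\beta=1$, however, the function with inverse (6) takes every value in $(0,1)$. Hence row-regularity alone does not imply (6).

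### B. Capacity Results

Deleting the zero columns in case B leaves a balanced model with $\beta=1/2$ and $\tilde q=2$. Both true limits can therefore be evaluated from (2) and (8), with $t(0)=(\sqrt5-1)/2$.

| Case | $t(1)$ | $\lim\eta_{\mathbf K}(1)$ | Capacity (nats) |
|---|---|---|---|
| A | 0.414 | 0.707 | 0.408 |
| B | 0.452 | 0.763 | 0.361 |

## V. Conclusion

The inverse $\eta$-transform formula of Chatzinotas and Ottersten has been proved for Gaussian channels with bounded balanced profiles. The mean diagonal of one resolvent and an explicit vector nearly solve the same quadratic system, and a sign argument shows that they are close. Among bounded row-regular profiles, the balanced ones are exactly those for which the formula holds.

## Appendix: Proof of Theorem III.3

For uniformly bounded, possibly random families with $O(K)$ members, write $x_k\approx y_k$ if $\sum_k\mathbb E|x_k-y_k|=o(K)$. This relation is preserved by Lipschitz functions. It is also preserved by multiplication with deterministic matrices having dimensions $O(K)$ and entries $O(1/K)$. Condition (R) says that $r_i\approx\beta\tilde q$ and $r_i'\approx\gamma\tilde p$.

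*1) Moments.* Put $m_k=\frac1K\mathbb E\operatorname{tr}\mathbf K^k$. For fixed $k$,
$$0\le m_k\le\frac1K\mathbb E\operatorname{tr}\mathbf N^k=O(1).$$
Indeed, each pairing in Wick's formula leaves at most $k+1$ free indices and contributes a product of $k$ variances of size $O(1/K)$. Also,
$$|\mathbb E\eta_{\mathbf K}(s)-1+sm_1-s^2m_2|\le s^3m_3.$$
Suppose that two models have the same limit of $\mathbb E\eta_{\mathbf K}$. Any subsequential limit $(d_1,d_2)$ of the differences of their first two moments satisfies $|sd_1-s^2d_2|=O(s^3)$ as $s\to0$, so $d_1=d_2=0$. Their values of $m_1$ and $m_2$ therefore differ by $o(1)$. By Theorem III.1, this applies to the given model and any balanced model with the same $\beta,\gamma,\tilde q,\tilde p$.

*2) The interfering columns.* Take $s=0$ in (3), so that $u_i=\mathbb E\mathbf M_{ii}$ for $i\in\mathcal R$. Let $\bar u$ be the average of these $K$ numbers, and let $t_0=t(0)$. Independence and (R) give
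$$m_1=\frac1K\sum_{i\in\mathcal R}r_iu_i=\beta\tilde q\,\bar u+o(1).$$
For constant profiles, $\bar u\to t_0$ by Theorem III.1. By step 1, the same holds for the given model.

Put $y=\tilde pt_0$, and $y_j=\sum_{i\in\mathcal R}v_{ij}u_i$ for $j\in\mathcal I$. By (1), uniformly in $i\in\mathcal R$ and $j\in\mathcal I$,
$$u_i\Big(1+\sum_{l\in\mathcal I}v_{il}u_l\Big)=1+O(1/K),\qquad u_j(1+y_j)=1+O(1/K).\tag{9}$$
Averaging the first relation and inserting the second gives $\bar u+\frac1K\sum_j\phi(y_j)=1+O(1/K)$. Using (2) and (R) respectively, it follows that
$$\frac1N\sum_j\phi(y_j)\to\frac{1-t_0}\gamma=\phi(y),\qquad \frac1N\sum_jy_j=\frac1N\sum_ir_i'u_i\to y.$$
Now average the identity
$$\phi(y)+\frac{y_j-y}{(1+y)^2}-\phi(y_j)=\frac{(y_j-y)^2}{(1+y)^2(1+y_j)}$$
over $j$. The left side tends to zero and the $y_j$ are bounded, so $y_j\approx y$. Then (9), (R) and (2) give, in turn,
$$u_j\approx\frac1{1+y}\quad(j\in\mathcal I),\qquad u_i\approx\Big(1+\frac{\gamma\tilde p}{1+y}\Big)^{-1}=t_0\quad(i\in\mathcal R).$$
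Consequently $c_j't_0\approx y_j\approx\tilde pt_0$, and hence $c_j'\approx\tilde p$. The variance bound in (1) also gives $\mathbf M_{ii}\approx t_0$.

*3) The desired columns.* Wick's formula for $\mathbf H$, conditional on $\mathbf M$, gives
$$m_2=\frac1K\mathbb E\sum_{i,k}r_ir_k|\mathbf M_{ik}|^2+\frac1K\mathbb E\sum_j\Big(\mu\sum_i\sigma_{ij}^2\mathbf M_{ii}\Big)^2.$$
In the first term, use (R) and $\sum_k|\mathbf M_{ik}|^2\le1$. In the second, use $\mathbf M_{ii}\approx t_0$. The result is
$$m_2=\frac{(\beta\tilde q)^2}K\,\mathbb E\operatorname{tr}\mathbf M^2+\frac{t_0^2}K\sum_jc_j^2+o(1).\tag{10}$$
Keep $\boldsymbol\Sigma_{\rm I}$ and replace $\boldsymbol\Sigma$ by the constant profile with the same Frobenius norm. The new model is balanced by step 2, and its first term in (10) is unchanged. Step 1 therefore gives $\frac1M\sum_jc_j^2\to\tilde q^2$. Since $\frac1M\sum_jc_j\to\tilde q$, it follows that $\frac1M\sum_j(c_j-\tilde q)^2\to0$. Together with step 2, this proves (C). ∎
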